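# A short proof of enhanced convergence rates for Tikhonov regularization in Banach spaces with $s$-smooth image space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neubauer, Hein, Hofmann, Kindermann, and Tautenhahn proved that nonlinear Tikhonov regularization attains the Bregman rate $\mathcal O(\delta^{rs/(r+s-1)})$ for every residual exponent $1\le p<\infty$. Their theorem assumes an $s$-smooth image space, a penalty that is smooth of order $r$ at the solution, a strong source condition with nonzero source element, conditions on the domain and the nonlinearity of the operator, and a suitable regularization parameter. We give a short, self-contained proof of the full theorem that treats all exponents, including $p=1$, together. The step length of the usual comparison element is adapted to the data so that its residual stays below a prescribed radius. After this, the $p$-th power enters the error estimate only as an increasing convex function of one real variable. The Xu–Roach inequality is not needed, nor is any other smoothness estimate for powers of the norm.

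## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ be a possibly nonlinear operator between Banach spaces, and suppose that the ill-posed equation

$$F(x)=y \tag{1.1}$$

has to be solved from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Tikhonov regularization approximates a solution $x^\dagger$ by a minimizer $x_\alpha^\delta$ of

$$\mathcal T_\alpha^\delta(x):=\tfrac1p\|F(x)-y^\delta\|^p+\alpha R(x),\qquad \alpha>0, \tag{1.2}$$

where $R$ is a convex penalty. The error is measured by the Bregman distance $D_R(x_\alpha^\delta,x^\dagger)$.

Rates up to $\mathcal O(\delta)$ are obtained by comparing $x_\alpha^\delta$ with $x^\dagger$ in (1.2), see [2, 3, 8]. Higher, or *enhanced*, rates for nonlinear problems go back to [11]. A common way to prove them is to use

$$\mathcal T_\alpha^\delta(x_\alpha^\delta)\le\mathcal T_\alpha^\delta(z) \tag{1.3}$$

with $z$ a shift of $x^\dagger$ along the source element. This device appears in [9] and was used with convex penalties in [14]. For $s$-smooth $Y$, a penalty that is smooth of order $r$, and a strong source condition, Hein [6, 7] and Neubauer [12] obtained

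$$D_R(x_\alpha^\delta,x^\dagger)=\mathcal O\big(\delta^{\frac{rs}{r+s-1}}\big)\qquad\text{as }\delta\to0 \tag{1.4}$$

when $p\ge s$. Neubauer, Hein, Hofmann, Kindermann, and Tautenhahn [13, Theorem 3.3] extended (1.4) to all $p\ge1$. The hypotheses are recalled in Theorem 3.2 below.

The proof in [13] bounds the error by a Bregman distance of $\frac1p\|\cdot\|^p$ on $Y$, which is then estimated by an inequality of Xu and Roach [18]. The ranges $p=1$, $1<p<s$, and $p\ge s$ are handled separately. Later, Sprung [16] gave a much simpler proof of the Xu–Roach inequalities. For linear operators, enhanced rates have also been derived by convex duality [4, 10, 17].

The proof given here avoids the Bregman distance of $\frac1p\|\cdot\|^p$ altogether. To $\alpha$ we attach a radius $t$, and we use (1.3) with an element $z$ satisfying $\|F(z)-y^\delta\|\le t$. Every such $z$ gives an error bound in which $p$ no longer occurs (Lemma 3.1). A good $z$ is found by correcting the length of the usual shift by an explicit, data-dependent amount. This choice of $z$ is the contribution of the present note. The elementary inequalities combined with it are known and are credited where they are used.

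## 2. Preliminaries

We work under the following hypotheses.

**(H1)** $X$ and $Y$ are real Banach spaces, $1\le p<\infty$, and $R:X\to[0,\infty]$ is convex with effective domain $\mathcal D(R)$. The functional (1.2) is minimized over $\mathcal D:=\mathcal D(F)\cap\mathcal D(R)$.

**(H2)** $Y$ is $s$-smooth with $s>1$. That is, for some $c_s>0$,

$$\|u+h\|+\|u-h\|\le 2+2c_s\|h\|^s\qquad\text{for all }u,h\in Y\text{ with }\|u\|=1 .$$

**(H3)** The element $x^\dagger\in\mathcal D$ solves (1.1). At $x^\dagger$, the operator $F$ has a bounded linear Gâteaux derivative $A:=F'(x^\dagger)$, and $R$ has a subgradient $dR(x^\dagger)\in X^*$. We write

$$D_R(x,x^\dagger):=R(x)-R(x^\dagger)-\langle dR(x^\dagger),x-x^\dagger\rangle\ge0 .$$

**(H4)** For some $r>1$ and $c_r,\rho_R>0$,

$$D_R(x,x^\dagger)\le c_r\|x-x^\dagger\|^r\qquad\text{if }x\in\mathcal D(R)\text{ and }\|x-x^\dagger\|\le\rho_R .$$

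**(H5)** For some $c_F\ge0$ and $\rho_F>0$, the inequality

$$\|F(x)-y-A(x-x^\dagger)\|\le c_F\,D_R(x,x^\dagger)$$

holds on the set

$$\mathcal U:=\{x\in\mathcal D:\ R(x)\le R(x^\dagger)+\rho_F,\ \ \|F(x)-y\|\le\rho_F\}.$$

All five are contained in assumptions (A1)–(A10) of [13]. That list also includes reflexivity, weak closedness, semicontinuity, and compactness conditions, which ensure that minimizers exist and are stable. Our estimates hold for every minimizer and do not use these conditions.

The strong source condition is

$$dR(x^\dagger)=A^\#w,\qquad w=J_2(Av_2)\quad\text{for some }v_2\in X. \tag{2.1}$$

Here $A^\#:Y^*\to X^*$ is the adjoint of $A$ and $J_2$ is the normalized duality mapping. Thus the second equation means that $\|w\|=\|Av_2\|$ and $\langle w,Av_2\rangle=\|w\|^2$. As in [13, Theorem 3.3], we assume $dR(x^\dagger)\ne0$, so that $w\neq0$. Setting

$$\lambda:=\|w\|,\qquad v:=v_2/\lambda,\qquad e:=Av,\qquad e^*:=w/\lambda ,$$

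we have

$$\|e\|=\|e^*\|=\langle e^*,e\rangle=1. \tag{2.2}$$

The geometry of $Y$ enters only through the following standard consequence of (H2), cf. [16, Proposition 3.5].

**Lemma 2.1.** *If (H2) and (2.2) hold, then for all $\tau>0$ and $h\in Y$,*

$$\|\tau e+h\|\le\tau+\langle e^*,h\rangle+2c_s\tau^{1-s}\|h\|^s .$$

*Proof.* Scaling (H2) gives $\|\tau e+h\|+\|\tau e-h\|\le2\tau+2c_s\tau^{1-s}\|h\|^s$. Now use $\|\tau e-h\|\ge\langle e^*,\tau e-h\rangle=\tau-\langle e^*,h\rangle$. ∎

## 3. Convergence rates

We denote the component of the noise in the direction of the source by

$$\mu:=\langle e^*,y^\delta-y\rangle,\qquad |\mu|\le\delta ,$$

and we link the regularization parameter to a radius $t>0$ by

$$t^{p-1}=\alpha\lambda . \tag{3.1}$$

**Lemma 3.1.** *Assume (H1), (H3), (H5), (2.1) with $dR(x^\dagger)\neq0$, and (3.1). If a minimizer $x_\alpha^\delta$ of (1.2) lies in $\mathcal U$, then every $z\in\mathcal D$ with $\|F(z)-y^\delta\|\le t$ satisfies*

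$$(1-c_F\lambda)\,D_R(x_\alpha^\delta,x^\dagger)\le R(z)-R(x^\dagger)+\lambda(t-\mu). \tag{3.2}$$

*Proof.* Write $x:=x_\alpha^\delta$ and $\sigma:=\|F(x)-y^\delta\|$. By (1.3), the bound on the residual of $z$, and the convexity of the $p$-th power,

$$R(z)-R(x)\ \ge\ \frac{\sigma^p-t^p}{p\,\alpha}\ \ge\ \frac{t^{p-1}}{\alpha}(\sigma-t)\ =\ \lambda(\sigma-t). \tag{3.3}$$

As in the low rate theory [8, 15], conditions (2.1) and (H5) give

$$\begin{aligned}
R(x)-R(x^\dagger)&=D_R(x,x^\dagger)+\langle w,A(x-x^\dagger)\rangle\\
&\ge(1-c_F\lambda)D_R(x,x^\dagger)+\langle w,F(x)-y\rangle\\
&\ge(1-c_F\lambda)D_R(x,x^\dagger)+\lambda(\mu-\sigma).
\end{aligned}$$

Adding this to (3.3) cancels $\sigma$ and yields (3.2). ∎

It remains to find an element $z$ with residual at most $t$ for which the right-hand side of (3.2) is small.

**Theorem 3.2** ([13, Theorem 3.3]). *Assume (H1)–(H5) and (2.1) with $dR(x^\dagger)\ne0$ and $c_F\|w\|<1$. Suppose that $x^\dagger-\kappa v_2\in\mathcal D$ for all sufficiently small $\kappa>0$, and that one of the following holds:*

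*(i) $p>1$ and $\alpha\sim\delta^{(p-1)\frac{s}{r+s-1}}$;*

*(ii) $p=1$, $\alpha=\alpha_0:=\|F'(x^\dagger)v_2\|^{-1}$, and $\alpha_0R(x^\dagger)<\rho_F$.*

*Then*

$$D_R(x_\alpha^\delta,x^\dagger)=\mathcal O\big(\delta^{\frac{rs}{r+s-1}}\big)\qquad\text{as }\delta\to0,$$

*uniformly over all data with $\|y^\delta-y\|\le\delta$ and all minimizers $x_\alpha^\delta$ of (1.2).*

Here $a\sim b$ means that $a/b$ stays between two positive constants. For $p>1$, the domain condition is written in [13] as $x^\dagger-\alpha^{1/(p-1)}v_p\in\mathcal D$ for all small $\alpha>0$, where $v_p=\lambda^{(2-p)/(p-1)}v_2$. Since $v_p$ is a positive multiple of $v_2$, this is the same condition as ours.

*Proof.* Put $t:=(\alpha\lambda)^{1/(p-1)}$ in case (i) and $t:=\delta^{s/(r+s-1)}$ in case (ii). In both cases (3.1) holds and, since $r>1$,

$$t\sim\delta^{\frac{s}{r+s-1}},\qquad \delta=o(t),\qquad t^{1-s}\delta^s\sim t^r=o(t). \tag{3.4}$$

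From now on $\delta$ is sufficiently small. How small it must be will not depend on $y^\delta$ or $x_\alpha^\delta$.

*Step 1: the minimizer lies in $\mathcal U$.* From $\mathcal T_\alpha^\delta(x_\alpha^\delta)\le\mathcal T_\alpha^\delta(x^\dagger)$ and $R\ge0$ we get

$$R(x_\alpha^\delta)\le R(x^\dagger)+\frac{\delta^p}{p\,\alpha},\qquad
\|F(x_\alpha^\delta)-y\|\le\delta+\big(\delta^p+p\,\alpha R(x^\dagger)\big)^{1/p}.$$

In the first bound, $\delta^p/\alpha=\lambda\delta(\delta/t)^{p-1}\to0$. The second bound tends to $0$ in case (i) and to $\alpha_0R(x^\dagger)<\rho_F$ in case (ii). Hence $x_\alpha^\delta\in\mathcal U$.

*Step 2: residuals along the source direction.* Define

$$d:=c_r(2t\|v\|)^r,\qquad \varepsilon:=2^sc_s\,t^{1-s}\delta^s+c_Fd .$$

Both numbers are $\mathcal O(t^r)$ by (3.4). For $\tau\in[t/2,2t]$ the element $z_\tau:=x^\dagger-\tau v$ belongs to $\mathcal D$. Since $\langle dR(x^\dagger),v\rangle=\langle w,e\rangle=\lambda$, we obtain with (H4)

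$$R(z_\tau)-R(x^\dagger)+\lambda\tau=D_R(z_\tau,x^\dagger)\le d. \tag{3.5}$$

Moreover, $F(z_\tau)\to y$ as $\tau\to0$ by Gâteaux differentiability. Together with (3.5) this shows that $z_\tau\in\mathcal U$. Therefore (H5) and Lemma 2.1 give

$$\|y^\delta-F(z_\tau)\|\le\|\tau e+(y^\delta-y)\|+c_Fd\le\tau+\mu+\varepsilon . \tag{3.6}$$

*Step 3: choice of the step length.* Take

$$\tau:=t-\mu-\varepsilon . \tag{3.7}$$

This number lies in $[t/2,2t]$, because $|\mu|\le\delta=o(t)$ and $\varepsilon=o(t)$. By (3.6), the residual of $z_\tau$ is at most $t$. Lemma 3.1 and (3.5) now yield

$$(1-c_F\lambda)\,D_R(x_\alpha^\delta,x^\dagger)\le d+\lambda(t-\mu-\tau)=d+\lambda\varepsilon=\mathcal O(t^r).$$

Since $c_F\lambda<1$, the assertion follows from (3.4). ∎

Written out, the last estimate says that for small $\delta$

$$D_R(x_\alpha^\delta,x^\dagger)\le\frac{2^sc_s\lambda\,t^{1-s}\delta^s+(1+c_F\lambda)\,c_r\,(2\|v\|)^r\,t^r}{1-c_F\lambda}. \tag{3.8}$$

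So, in terms of $t$, the constants as well as the rate are independent of $p$.

## 4. Discussion

### 4.1. Comparison with earlier proofs

The comparison element in [13] is $z_t$, without the correction in (3.7). Its residual is $t+\mu+\mathcal O(t^r)$. This can exceed $t$ by an amount of order $\delta$, which is larger than the error (1.4) one wants to prove. To cancel the excess, one has to expand $\frac1p\|\cdot\|^p$ around $te$ and bound the remainder from above. In [13] this is done with the Xu–Roach inequality for $1<p<s$, while larger $p$ are covered by [12]. The case $p=1$ takes a second error estimate and a passage to the limit $p\to1$, for which the constant has to be traced through the proof in [18].

The shortest alternative we know of in the literature is to take the remainder estimate from [16, Theorem 4.1], which is stated for $p>1$. Its proof has four ingredients:

- the inequality of Lemma 2.1;
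- a chain rule for moduli of smoothness;
- a second order Taylor expansion of the $p$-th power;
- a quadratic lower bound for the modulus of smoothness of a Banach space of dimension at least two, which absorbs the Taylor remainder.

Our proof uses only the first. With the choice (3.7) there is no excess, so the only upper bound needed for the $p$-th power is its monotonicity.

The closest relative of Lemma 3.1 is [17, Lemma 2.4], for linear operators and $p>1$. It is based on Young's inequality, of which the tangent inequality in (3.3) is a scalar form. That lemma admits arbitrary comparison elements and retains a term involving the $p$-th power of their residual. We remove this term by admitting only feasible points of the residual method (cf. [5]), at a radius $t$ much larger than $\delta$.

Grasmair's dual proof [4, Theorem 4.4] is also short, and it covers a scale of source conditions that we do not treat. It requires a linear operator, $p>1$, and a $p$-smooth image space. Its noise term $\delta^p/\alpha$ leads to the exponent $rp/(r+p-1)$, which agrees with (1.4) only for $p=s$.

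### 4.2. The parameter choice for $p=1$

Relation (3.1) says that the slope of $\sigma\mapsto\sigma^p/p$ at the radius $t$ equals $\alpha\|w\|$. For $p>1$ this determines $\alpha$ as a function of $t$. For $p=1$ the slope is $1$ at every radius, so $\alpha$ must be $\alpha_0=1/\|w\|$ and $t$ is free. This accounts for the constant parameter in case (ii).

The proof also tolerates perturbations of this value. Keep the other hypotheses of case (ii), and let $\alpha=\alpha(\delta)\to\alpha_0$. Then $x_\alpha^\delta\in\mathcal U$ as in Step 1, and (3.3) becomes $R(z)-R(x)\ge\alpha^{-1}(\sigma-t)$. The right-hand side of (3.2) therefore gains the term

$$(\alpha^{-1}-\alpha_0^{-1})(t-\sigma),\qquad\text{where }0\le\sigma\le\rho_F+\delta .$$

Hence the rate persists if $|\alpha-\alpha_0|=\mathcal O(t^r)$, as remarked in [13, (3.15)]. If $\alpha\le\alpha_0$, the extra term is at most $(\alpha^{-1}-\alpha_0^{-1})\,t$, and $\alpha_0-\alpha=\mathcal O(t^{r-1})$ already suffices.

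### 4.3. Convex functions of the residual

Let $f:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $f(0)=0$, and consider

$$f(\|F(x)-y^\delta\|)+\alpha R(x). \tag{4.1}$$

Functionals of this type are studied for low rates in [1], and for linear problems in Hilbert spaces in [13, Section 4.3]. Keep the hypotheses of Theorem 3.2, but replace (i) and (ii) by

$$t\sim\delta^{\frac{s}{r+s-1}},\qquad \alpha\lambda\in\partial f(t),\qquad \limsup_{\delta\to0}\ \alpha R(x^\dagger)<f(\rho_F).$$

Then every minimizer $x$ of (4.1) satisfies (3.8) for small $\delta$, and hence the rate (1.4) holds.

To see this, let $\sigma:=\|F(x)-y^\delta\|$. Comparison with $x^\dagger$ gives $f(\sigma)+\alpha R(x)\le f(\delta)+\alpha R(x^\dagger)$. For $\delta\le t$, convexity gives $f(\delta)\le\delta f(t)/t\le\alpha\lambda\delta$, so $R(x)\le R(x^\dagger)+\lambda\delta$. Since $f$ is continuous and strictly increasing, we also get $\limsup_{\delta\to0}\sigma<\rho_F$. Thus $x\in\mathcal U$ for small $\delta$. Inequality (3.3) is replaced by

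$$R(z)-R(x)\ge\frac{f(\sigma)-f(t)}{\alpha}\ge\lambda(\sigma-t).$$

The rest of the proof of Lemma 3.1, and Steps 2 and 3, do not involve $f$ and apply unchanged.

## References

[1] R. I. Boţ and B. Hofmann, An extension of the variational inequality approach for obtaining convergence rates in regularization of nonlinear ill-posed problems, *J. Integral Equations Appl.*, 22:369–392, 2010.

[2] M. Burger and S. Osher, Convergence rates of convex variational regularization, *Inverse Problems*, 20:1411–1421, 2004.

[3] H. W. Engl, K. Kunisch, and A. Neubauer, Convergence rates for Tikhonov regularization of nonlinear ill-posed problems, *Inverse Problems*, 5:523–540, 1989.

[4] M. Grasmair, Variational inequalities and improved convergence rates for Tikhonov regularisation on Banach spaces, arXiv:1107.2471, 2011.

[5] M. Grasmair, M. Haltmeier, and O. Scherzer, The residual method for regularizing ill-posed problems, arXiv:0905.1187, 2009.

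[6] T. Hein, Tikhonov regularization in Banach spaces – improved convergence rates results, *Inverse Problems*, 25:035002, 2009.

[7] T. Hein, On Tikhonov regularization in Banach spaces – optimal convergence rates, *Appl. Anal.*, 88:653–667, 2009.

[8] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer, A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators, *Inverse Problems*, 23:987–1010, 2007.

[9] J. Köhler and U. Tautenhahn, Error bounds for regularized solutions of nonlinear ill-posed problems, *J. Inv. Ill-Posed Problems*, 3:47–74, 1995.

[10] D.-E. Mirciu and E. Resmerita, Higher order error estimates for regularization of inverse problems under non-additive noise, arXiv:2411.19736, 2024.

[11] A. Neubauer, Tikhonov regularisation for nonlinear ill-posed problems: optimal convergence rates and finite-dimensional approximation, *Inverse Problems*, 5:541–557, 1989.

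[12] A. Neubauer, On enhanced convergence rates for Tikhonov regularization of nonlinear ill-posed problems in Banach spaces, *Inverse Problems*, 25:065009, 2009.

[13] A. Neubauer, T. Hein, B. Hofmann, S. Kindermann, and U. Tautenhahn, Improved and extended results for enhanced convergence rates of Tikhonov regularization in Banach spaces, *Appl. Anal.*, 89:1729–1743, 2010.

[14] E. Resmerita, Regularization of ill-posed problems in Banach spaces: convergence rates, *Inverse Problems*, 21:1303–1314, 2005.

[15] E. Resmerita and O. Scherzer, Error estimates for non-quadratic regularization and the relation to enhancement, *Inverse Problems*, 22:801–814, 2006.

[16] B. Sprung, Upper and lower bounds for the Bregman divergence, arXiv:1808.00772, 2018.

[17] B. Sprung and T. Hohage, Higher order convergence rates for Bregman iterated variational regularization of inverse problems, arXiv:1710.09244, 2017.

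[18] Z.-B. Xu and G. F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, *J. Math. Anal. Appl.*, 157:189–210, 1991.
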